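# Residual processes for testing monotonicity – limit theory on the whole null hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Neumeyer introduced six empirical processes of residuals for testing whether a regression function is increasing. They obtained Gaussian limits for twice continuously differentiable functions with positive derivative. We replace their kernel estimator by isotonic least squares, applied after adding a vanishing trend, and obtain these limits for every integrable increasing regression function. Flat parts and jumps are allowed. The covariate needs only a continuous distribution, and the errors are i.i.d. and independent of it, with finite variance and a Lipschitz density. Without the trend, each flat part adds an explicit term to the limit. The proofs rest on a uniform expansion of the joint empirical distribution of covariates and residuals, which under the null hypothesis holds if and only if the isotonic fit converges faster than $n^{-1/4}$ in the empirical $L^2$-norm. One of the processes yields a consistent test with asymptotically exact level that needs no bootstrap.

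AMS Classification: 62G10, 62G08, 62G30, 60F17

Keywords and Phrases: flat regions, greatest convex minorant, isotonic regression, Kolmogorov–Smirnov test, residual processes

## 1 Introduction

Let $m$ be the regression function of a response on a real covariate. We study tests of

$$H_0:\ m\text{ is increasing},$$

where increasing always means nondecreasing. Hall and Heckman (2000) and Ghosal, Sen and van der Vaart (2000) search for local decreases. Durot (2003) measures how far the cumulative sums of the responses are from the shape that monotonicity implies. Multiscale procedures are due to Dümbgen and Spokoiny (2001), Akakpo, Balabdaoui and Durot (2014) and Chetverikov (2019). The null distributions of these statistics depend on $m$, and they are commonly calibrated at a constant function.

Birke and Neumeyer (2013), henceforth BN, proposed six processes built from the signs, positive parts and ranks of the residuals of a monotone fit. Their fit is the rearranged kernel estimator of Dette, Neumeyer and Pilz (2006). Their Theorem 4.1 gives Gaussian limits that do not depend on $m$. (Our references to BN follow the preprint of April 2010.) That theorem covers only part of $H_0$, because $m$ must be twice continuously differentiable with $m'>0$. It also needs a smooth design density bounded away from zero, four error moments and conditions on two bandwidths.

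Birke, Neumeyer and Volgushev (2017) treat a two-parameter process for quantile curves, again for smooth curves with derivative bounded away from zero. Drees, Neumeyer and Selk (2019) apply the approach to boundary regression. Dette, Kroll and Volgushev (2026) show, for densities and copulas, that rearranged estimators of a flat target need an additional centering. A similar effect makes BN's theorem fail at a constant regression function; see Remark 4.5. An extension to all of $H_0$ therefore needs a different estimator.

A second obstacle is that the expansions of nonparametric residual processes by Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010) use smoothness to obtain a Donsker class. Monotonicity does not provide one, since the lower layers of a square are not a Donsker class (Dudley, 1999, Section 12.4).

We use isotonic least squares and prove the following, for a continuous covariate distribution and i.i.d. errors with finite variance and Lipschitz density.

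1. If a vanishing trend of order larger than $n^{-1/2}$ is added to the data, all six Gaussian limits hold for every increasing $m$ with $E|m(X)|<\infty$. They also hold uniformly over increasing functions of size $o(n^{1/4})$. As in BN, three of the processes need median zero or normal errors for their centering.
2. Without the trend we find the limits for every fixed increasing integrable $m$. They are unchanged if $m$ is strictly increasing, and each flat part adds an explicit nonnegative process.
3. The underlying two-parameter expansion holds if and only if the fit converges faster than $n^{-1/4}$. For this expansion neither the first moment nor the order $o(n^{1/4})$ in item 1 can be relaxed.

We know of no earlier expansion of this kind for isotonic residuals. The idea of the proof is to condition on the sums of neighbouring pairs of errors and on the fit itself. The pairs are then still independent, their laws are distorted by a total amount controlled by the number of jumps of the fit, and averaging within a pair smooths the indicator functions.

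Section 2 contains the model and the estimator, and section 3 the processes. The limit theorems are stated in section 4. Section 5 treats critical values and local power, and section 6 concludes. The proofs are collected in the appendix.

## 2 Model and assumptions

We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

and write $(X,\varepsilon)$ for a generic copy of $(X_i,\varepsilon_i)$. The following conditions are used.

**(A1)** The covariates are i.i.d. with a continuous distribution function $F_X$ on $\mathbb R$.

**(A2)** The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2<\infty$. Their distribution function $F$ has a density $f$ that is Lipschitz on $\mathbb R$ with constant $\Lambda$.

**(A3)** The function $m=m_n$ may depend on $n$. It is increasing, and for some $1\le A_n=o(n^{1/4})$,
$$E\big[|m_n(X)|\,I\{|m_n(X)|>A_n\}\big]\to0 .$$

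**(A4)** $F(0)=1/2$.

**(A5)** The errors are normal.

Conditions (A1) and (A2) are always in force. Functions of the covariate are defined on $\{0<F_X<1\}$ and are identified if they agree $F_X$-almost everywhere. For a fixed $m$, (A3) says exactly that $H_0$ holds and that the response has a mean. It also covers all uniformly integrable sequences of increasing functions, and all sequences of increasing functions with $\sup|m_n|=o(n^{1/4})$.

Relabel the observations so that $X_1<\dots<X_n$. The errors still satisfy (A2). Choose numbers $\lambda_n\in[0,1]$ with $\lambda_n\to0$, and put

$$\theta_i=m(X_i)+\lambda_n\frac in,\qquad Z_i=Y_i+\lambda_n\frac in=\theta_i+\varepsilon_i .$$

Let $\mathcal M$ be the cone of increasing vectors in $\mathbb R^n$ and $\|\cdot\|$ the Euclidean norm. The fit and the residuals are

$$\hat\theta=\arg\min_{u\in\mathcal M}\|Z-u\|^2,\qquad \hat\varepsilon_i=Z_i-\hat\theta_i .$$

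For $\lambda_n=0$ this is ordinary isotonic regression. A choice such as $\lambda_n=n^{-1/2}\log n$ gives the flat parts of $m$ a slope that is just visible in the data.

## 3 Test statistics

Let $\hat F_{X,n}$ and $\hat F_n$ be the empirical distribution functions of the covariates and the residuals, and let $\hat\sigma^2=n^{-1}\|\hat\varepsilon\|^2$. With $e_+=\max(e,0)$, define

$$\bar S_n(t)=\frac1n\sum_{X_i\le t}I\{\hat\varepsilon_i>0\},\quad 
\bar V_n(t)=\frac1n\sum_{X_i\le t}(\hat\varepsilon_i)_+,\quad 
\bar R_n(t)=\frac1n\sum_{X_i\le t}\hat F_n(\hat\varepsilon_i)I\{\hat\varepsilon_i>0\}.$$

The six processes are

$$\begin{aligned}
S_n&=\sqrt n\big(\bar S_n-\tfrac12\hat F_{X,n}\big),&
\tilde S_n&=\sqrt n\big(\bar S_n-(1-\hat F_n(0))\hat F_{X,n}\big),\\
V_n&=\sqrt n\big(\bar V_n-\tfrac{\hat\sigma}{\sqrt{2\pi}}\hat F_{X,n}\big),&
\tilde V_n&=\sqrt n\big(\bar V_n-\bar V_n(\infty)\hat F_{X,n}\big),\\
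R_n&=\sqrt n\big(\bar R_n-\tfrac38\hat F_{X,n}\big),&
\tilde R_n&=\sqrt n\big(\bar R_n-\tfrac12(1-\hat F_n(0)^2)\hat F_{X,n}\big).
\end{aligned}$$

These are the definitions of BN, with our residuals in place of both their constrained and their unconstrained residuals. The processes still detect fixed alternatives. The unimodality condition that BN use for the rank processes is not needed.

**Lemma 3.1** *Let $m$ be fixed, $E|m(X)|<\infty$, and suppose that $H_0$ fails. Let $T_n$ be one of the six processes, and assume $f(0)>0$ unless it is $V_n$ or $\tilde V_n$. Then $P(\sup_t|T_n(t)|\ge c\sqrt n)\to1$ for some $c>0$.*

## 4 Main asymptotic results

Define scores and constants by

$$\begin{aligned}
\psi_S(e)&=I\{e>0\},& c_S&=f(0),\\
\psi_V(e)&=e_+,& c_V&=1-F(0),\\
\psi_R(e)&=F(e)I\{e>0\},& c_R&=f(0)F(0)+\int_0^\infty f^2 .
\end{aligned}$$

For $T\in\{S,V,R\}$ put $\varphi_T(e)=\psi_T(e)-E\psi_T(\varepsilon)-c_Te$ and $\tau_T^2=E\varphi_T(\varepsilon)^2$. Let $(W_S,W_V,W_R,W_1)$ be a Brownian motion on $[0,1]$ whose covariance matrix at time one is that of $(\varphi_S(\varepsilon),\varphi_V(\varepsilon),\varphi_R(\varepsilon),\varepsilon)$. Under (A5) add a component $W_2$ corresponding to $\varepsilon^2-\sigma^2$. Write $B_T(s)=W_T(s)-sW_T(1)$.

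**Theorem 4.1** *Assume (A1)–(A3) and $\sqrt n\lambda_n\to\infty$. The following weak convergences hold in $\ell^\infty(\mathbb R)$.*

**(i)** *Under (A4), $S_n\rightsquigarrow W_S\circ F_X$.*

**(ii)** *$\tilde S_n\rightsquigarrow B_S\circ F_X$.*

**(iii)** *Under (A5), $V_n\rightsquigarrow W_V\circ F_X-F_X\,W_2(1)/(\sigma\sqrt{8\pi})$.*

**(iv)** *$\tilde V_n\rightsquigarrow B_V\circ F_X$.*

**(v)** *Under (A4), $R_n\rightsquigarrow B_R\circ F_X+\frac12F_X\,W_S(1)$.*

**(vi)** *$\tilde R_n\rightsquigarrow B_R\circ F_X$.*

*Each limit is centered Gaussian with covariance $a\,(F_X(s\wedge t)-F_X(s)F_X(t))+b\,F_X(s)F_X(t)$, where*

| | (i) | (ii) | (iii) | (iv) | (v) | (vi) |
|---|---|---|---|---|---|---|
| $a$ | $\tau_S^2$ | $\tau_S^2$ | $\tau_V^2$ | $\tau_V^2$ | $\tau_R^2$ | $\tau_R^2$ |
| $b$ | $\tau_S^2$ | $0$ | $\tau_V^2-\sigma^2/(4\pi)$ | $0$ | $\tau_S^2/4$ | $0$ |

The next theorem shows what the trend removes. For a fixed increasing $m$ let $\mu=m\circ F_X^{-1}$. A *flat interval* is a maximal open subinterval of $(0,1)$ on which $\mu$ is constant. On the closure of each flat interval let $D_m$ be $W_1$ minus its greatest convex minorant over that closure, and let $D_m=0$ elsewhere.

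**Theorem 4.2** *Assume (A1), (A2) and $\lambda_n=0$. Let $m$ be fixed and increasing with $E|m(X)|<\infty$. Then the convergences (i)–(vi) hold with $c_T\,D_m\circ F_X$ added to the limits of $T_n$ and $\tilde T_n$, $T\in\{S,V,R\}$. The process $D_m$ vanishes almost surely if and only if the law of $m(X)$ has no atoms. In particular, the limits of Theorem 4.1 hold without a trend whenever $m$ is strictly increasing.*

Both theorems come from an expansion of the joint empirical distribution of covariates and residuals. Its remainder, multiplied by $n$, is

$$\rho_n=\sup_{t,y}\Big|\sum_{X_i\le t}\Big(I\{\hat\varepsilon_i\le y\}-I\{\varepsilon_i\le y\}-f(y)(\varepsilon_i-\hat\varepsilon_i)\Big)\Big| .$$

For $\theta\in\mathcal M$ set $\theta_j=-\infty$ for $j\le0$ and $\theta_j=\infty$ for $j>n$, and define

$$\ell_i=\min\{\ell\ge1:\theta_{i+\ell}-\theta_{i-\ell}>\ell^{-1/2}\},\qquad \kappa_n=\sum_{i=1}^n\frac1{\ell_i}.$$

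Thus $\ell_i$ is the scale at which the increase of the signal around $i$ exceeds the noise of a local average.

**Theorem 4.3** *Assume (A1) and (A2), and let $m=m_n$ be increasing.*

**(i)** *There are $c,C>0$, depending only on $f$, such that for all $n\ge2$ and $r\ge\kappa_n$, conditionally on the covariates,*

$$P\Big(\rho_n>C\big(r+(nr)^{1/4}\sqrt{\log n}\big)\Big)\le C\Big(\frac{\kappa_n}r+\frac1n\Big),\qquad P(\rho_n\ge c\kappa_n)\ge c .$$

**(ii)** *The following statements are equivalent:*

$$\rho_n=o_P(\sqrt n),\qquad \kappa_n=o_P(\sqrt n),\qquad n^{-1/2}\|\hat\theta-\theta\|=o_P(n^{-1/4}).$$

**(iii)** *They hold under (A3). If the $m_n$ are uniformly bounded, then $\rho_n=O_P(n^{1/3}\sqrt{\log n})$.*

**(iv)** *For uniform covariates on $(0,1)$ they fail when $m_n(x)=An^{1/4}x$ with any fixed $A>0$. They also fail for $m(x)=-1/x$, although then $E|m(X)|^q<\infty$ for all $0<q<1$.*

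**Remark 4.4** The model assumptions of BN imply (A1)–(A3). The influence functions in parts (i)–(iv) and (vi) of Theorem 4.1 are those found in their proof. In the covariance formulas of the preprint, the first indicator in (iv) and the last one in (vi) should read $I\{\varepsilon_1>0\}$. Our (v) differs from the formula printed there. It follows from (vi) and the identity

$$R_n=\tilde R_n+\tfrac12\big(\tfrac12+\hat F_n(0)\big)\sqrt n\big(\tfrac12-\hat F_n(0)\big)\hat F_{X,n},\tag{4.1}$$

which, with their expansion (A.5), leads to the same limit for their process.

**Remark 4.5** The change of estimator is necessary. BN use the generalized inverse $\hat m_I$ of

$$z\mapsto\int_0^1\mathcal K\big((z-\hat m(v))/b_n\big)\,dv,$$

where $\hat m$ is a local linear estimator and $\mathcal K$ is continuous with $\mathcal K(0)=1/2$. Let $m=0$, $F(0)=1/2$ and $f(0)>0$. Their bandwidth conditions and the usual uniform rate for $\hat m$ give $\sup|\hat m|=o_P(b_n)$ and $nb_n^2\to\infty$. Choose $c>0$ with $\mathcal K>1/4$ on $[-2c,0]$. With probability tending to one, $\hat m_I\le-cb_n$ on $[0,1/4]$. Their sign process at $t=1/4$ is then at least

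$$n^{-1/2}\sum_{X_i\le1/4}\big(I\{\varepsilon_i>-cb_n\}-\tfrac12\big).$$

This variable has bounded variance and a mean of order $\sqrt n\,b_n$, so the process diverges.

**Remark 4.6** Theorem 4.3(i) is a statement about an arbitrary increasing vector $\theta$. It therefore applies to every fixed design with distinct points.

## 5 Critical values and local power

The limit of $\tilde V_n$ can be standardized without estimating a density. Let $\hat\tau_n^2$ be the empirical variance of $(\hat\varepsilon_i)_+-(1-\hat F_n(0))\hat\varepsilon_i$, $i=1,\dots,n$. For $\alpha\in(0,1)$ let $k_\alpha$ be the $(1-\alpha)$-quantile of the Kolmogorov distribution. We reject $H_0$ if

$$\sup_t|\tilde V_n(t)|>k_\alpha\hat\tau_n .\tag{5.1}$$

**Theorem 5.1** *Assume (A1), (A2) and $\sqrt n\lambda_n\to\infty$.*

**(i)** *Under (A3) the probability of (5.1) tends to $\alpha$.*

**(ii)** *It tends to one for every fixed integrable $m$ that violates $H_0$.*

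**(iii)** *Let $m_0$ be increasing and integrable, and let $\Delta\in L^2(F_X)$. Suppose that on some open interval $m_0$ is constant and $\Delta$ is not $F_X$-a.e. equal to an increasing function. If $\gamma_n\to0$ and $\gamma_n/\lambda_n\to\infty$, the probability of (5.1) tends to one under $m_n=m_0+\gamma_n\Delta$.*

Every rate $\gamma_n\to0$ with $\sqrt n\gamma_n\to\infty$ is thus detected for a suitable $\lambda_n$. Remark 4.3 of BN announces power at the rate $n^{-1/2}$ itself. The next result shows that, for normal errors, this is incompatible with property (i) for any test. It is an asymptotic form of a classical argument on similar tests; see Lehmann (1952).

**Proposition 5.2** *Assume (A5) and let $m_0$ be increasing. Suppose that the rejection probabilities of a sequence of tests tend to $\alpha$ under $m_0+g/\sqrt n$ for every bounded increasing $g$. Then they tend to $\alpha$ under $m_0+\Delta/\sqrt n$ for every $\Delta\in L^2(F_X)$.*

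## 6 Conclusion

With isotonic residuals and a vanishing trend, the Gaussian limit theory for the six processes extends from smooth functions with positive derivative to all integrable increasing functions. The range of validity of the underlying expansion is characterized exactly. That characterization concerns the expansion in both $t$ and $y$; an individual process may converge beyond this range through cancellation. We have not treated heteroscedastic errors, the finite sample choice of $\lambda_n$, or alternatives concentrated on shrinking intervals, for which multiscale tests are designed.

## A Proofs

Write $d=\hat\theta-\theta=\varepsilon-\hat\varepsilon$ and $\kappa=\kappa_n$. A bar with subscript $a{:}b$ denotes the average over the indices $a,\dots,b$. Let $P_k=Z_1+\dots+Z_k$, and let $\Gamma$ be the greatest convex minorant of the points $(k,P_k)$, $0\le k\le n$. By Robertson, Wright and Dykstra (1988, Chapter 1),

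$$\hat\theta_i=\Gamma(i)-\Gamma(i-1)=\min_{b\ge i}\max_{a\le i}\bar Z_{a:b}=\max_{a\le i}\min_{b\ge i}\bar Z_{a:b},\qquad \sum_i\hat\varepsilon_i=0.\tag{A.1}$$

Besides textbook inequalities we use four published results. In the first three, $\Sigma_j$ is a random walk with i.i.d. increments and $\Sigma_0=0$.

**(F1)** (Kingman, 1962.) If the increments are centered with variance $v$, then $E\sup_{j\ge0}(\Sigma_j-aj)\le v/(2a)$ for $a>0$.

**(F2)** (Petrov, 1975, Chapter III.) If the increments are nondegenerate, then $P(\Sigma_j\in I)\le C(1+|I|)/\sqrt j$ for all intervals $I$ and $j\ge1$, with $C$ depending only on their law.

**(F3)** (Sparre Andersen; see Feller, 1971, Section XII.7.) For $0\le s<1$,

$$1+\sum_{j\ge1}s^jP(\Sigma_1>0,\dots,\Sigma_j>0)=\exp\sum_{j\ge1}\frac{s^j}jP(\Sigma_j>0).$$

**(F4)** (Klein and Rio, 2005, Theorem 1.1.) Let $\Xi=\sup_u\sum_i\zeta_i(u)$, where $u$ runs through a countable set and the $\zeta_i$ are independent centered processes bounded by one. With $v=2E\Xi+\sup_u\sum_i\operatorname{Var}\zeta_i(u)$,

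$$P(\Xi\ge E\Xi+x)\le\exp\big(-x^2/(2v+3x)\big),\qquad x>0.$$

### A.1 Consistency proof

**Proof of Lemma 3.1.** Put $U_i=F_X(X_i)$ and $\mu=m\circ F_X^{-1}$, so that $m(X_i)=\mu(U_i)$ almost surely. By the uniform law of large numbers and $\lambda_n\to0$, almost surely $n^{-1}P_{\lfloor ns\rfloor}\to\int_0^s\mu$ uniformly in $s$. The convex minorants then converge uniformly too.

Let $\mu^\circ$ be the left derivative of the limiting minorant and $\delta=\mu-\mu^\circ$. Then $\int_0^1\delta=0$, and $\delta$ is not a null function because $H_0$ fails. So $\delta$ takes both signs on sets of positive measure.

By convexity, $\hat\theta_{\lceil ns\rceil}\to\mu^\circ(s)$ at the continuity points of $\mu^\circ$, boundedly on compact subsets of $(0,1)$. The same is true of $\mu^\circ(U_{\lceil ns\rceil})$. Bounded convergence gives

$$\frac1n\sum_{a<U_i\le b}|\hat\varepsilon_i-\varepsilon_i-\delta(U_i)|\to0,\qquad 0<a<b<1 .$$

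Hence $\hat F_n$ converges uniformly to the continuous distribution function $H$ of $\varepsilon+\delta(F_X(X))$. This variable is centered, so $H(0)>0$. It also follows that the average over $a<U_i\le b$ of the summands of $\bar S_n$, $\bar V_n$ or $\bar R_n$ converges to

$$\frac1{b-a}\int_a^bh(\delta(s))\,ds,\qquad h(x)=E\psi(\varepsilon+x),$$

where $\psi(e)$ is $I\{e>0\}$, $e_+$ or $H(e)I\{e>0\}$, respectively.

Under our assumptions $h(x)-h(0)$ has the sign of $x$. Thus $h\circ\delta$ is not a.e. constant, and two intervals give different limits. Each process subtracts from these summands a single random number that does not depend on $i$. At least one of its increments over the two intervals is therefore of order $\sqrt n$. □

### A.2 Auxiliary results

In this subsection $\theta\in\mathcal M$ is deterministic and $n\ge2$. From now on $c$ and $C$ denote positive constants that depend only on $f$. The definition of $\ell_i$ gives

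$$\ell_i\le\min(i,n+1-i),\qquad\theta_{i+\ell_i-1}-\theta_{i-\ell_i+1}\le\sqrt{2/\ell_i},\qquad\kappa\ge\max(1,\log n).\tag{A.2}$$

The upper bound in the first lemma follows the method of Zhang (2002).

**Lemma A.1** *The variables $\ell_id_i^2$ are uniformly integrable over all $n$, $\theta$ and $i$. Moreover $E\|d\|^2\le C\kappa$ and $P(\|d\|^2\ge c\kappa)\ge c$.*

**Proof.** Write $\ell=\ell_i$. By (A.1) and (A.2),

$$|d_i|\le B_i:=\sqrt{2/\ell}+\max_{a\le i}|\bar\varepsilon_{a:i+\ell-1}|+\max_{b\ge i}|\bar\varepsilon_{i-\ell+1:b}| .\tag{A.3}$$

Each maximum is stochastically at most $\sup_{j\ge\ell}|\bar\varepsilon_{1:j}|$. Sample means form a reverse martingale, so Doob's inequality gives $EB_i^2\le C/\ell$. Now split the errors into a bounded centered part and a centered part of arbitrarily small variance. Doob's inequality in $L^4$ for the first and in $L^2$ for the second gives the uniform integrability.

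For the lower bound put $\delta=\ell^{-1/2}$. We show that $P(|d_i|\ge c\delta)\ge c$. After reversing the order and all signs if necessary, we may assume $\theta_{i+\ell}-\theta_i>\delta/2$. Extend the error sequence beyond $n$ and let $\Sigma_j=\varepsilon_{i+1}+\dots+\varepsilon_{i+j}$. For $a=i-\ell+1$ and $0\le j\le n-i$,

$$\sum_{q=a}^{i+j}\Big(Z_q-\theta_i-\frac\delta4\Big)\ge\sum_{q=a}^i\varepsilon_q+\Sigma_j+\frac{j\delta}4-3\sqrt\ell .$$

By (F1), $\inf_j(\Sigma_j+j\delta/4)\ge-4\sigma^2\sqrt\ell$ with probability at least $1/2$. By the central limit theorem, the independent sum $\sum_{q=a}^i\varepsilon_q$ exceeds $(3+4\sigma^2)\sqrt\ell$ with probability at least $c$, provided that $\ell$ is at least some $\ell_0$. On both events (A.1) gives $d_i\ge\delta/4$.

For $\ell<\ell_0$ choose $0<\eta<\ell_0^{-1/2}/4$ with $P(\varepsilon>2\eta)>0$, and an integer $M\ge\max(\ell_0,\sigma^2/\eta^2)$. By (F1), with probability at least $c$,

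$$\varepsilon_i,\dots,\varepsilon_{i+M}>2\eta\quad\text{and}\quad\inf_{j\ge M}\big(\Sigma_j-\Sigma_M+(j-M)\eta\big)\ge-\sigma^2/\eta .$$

Since $\theta_q-\theta_i>2\eta$ for $q>i+M$, all sums $\sum_{q=i}^b(Z_q-\theta_i-\eta)$ are then nonnegative. Hence $d_i\ge\eta$.

Finally, $\sum_i\ell_i^{-1}I\{\ell_id_i^2\ge c^2\}$ is at most $\kappa$ and has mean at least $c\kappa$. It is therefore at least $c\kappa/2$ with probability at least $c/2$. □

Let $K$ be the number of $k<n$ with $\hat\theta_k<\hat\theta_{k+1}$, that is, the number of interior vertices of $\Gamma$. For normal errors its mean was studied by Meyer and Woodroofe (2000).

**Lemma A.2** *$EK\le C\kappa$.*

**Proof.** We show that $P(\hat\theta_k<\hat\theta_{k+1})\le C/\ell_k$, and may assume $\ell_k\ge3$. Put $l=\ell_k-1$ and $\delta=l^{-1/2}$, so that $|\theta_j-\theta_k|\le\delta$ for $|j-k|\le l$. Let

$$q_j^\pm(z)=P\big(\pm(\bar\varepsilon_{1:i}-z)>0\text{ for all }1\le i\le j\big).$$

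If $k$ is a vertex, then $\bar Z_{a:k}\le\hat\theta_k<\bar Z_{k+1:b}$ for all $a\le k<b$. Consider the integer $p$ with $p\delta\le\hat\theta_k-\theta_k<(p+1)\delta$. The errors on the two sides of $k$ are independent, so

$$P(\hat\theta_k<\hat\theta_{k+1})\le\sum_{p\in\mathbb Z}q_l^-((p+2)\delta)\,q_l^+((p-1)\delta).\tag{A.4}$$

Put $s=1-1/l$ and $Q^\pm(z)=\sum_{j\ge0}s^jq_j^\pm(z)$. The $q_j^\pm$ decrease in $j$, and $s^j\ge1/4$ for $j\le l$. Using (F3) and its derivative in $s$, we get

$$q_l^\pm(z)\le\frac4lQ^\pm(z),\qquad q_l^\pm(z)\le\frac8{l^2}Q^\pm(z)\sum_{j\ge1}s^jP\big(\pm(\bar\varepsilon_{1:j}-z)>0\big).\tag{A.5}$$

By (F3) again,

$$Q^-((p+2)\delta)\,Q^+((p-1)\delta)=l\exp\sum_{j\ge1}\frac{s^j}jP\big((p-1)\delta<\bar\varepsilon_{1:j}<(p+2)\delta\big)\le Cl .$$

Indeed, (F2) bounds the exponent by $C\sum_js^j(j^{-3/2}+\delta j^{-1/2})$, and $\sum_js^jj^{-1/2}\le C\sqrt l$.

In (A.4) apply the second bound of (A.5) to $q_l^+$ when $p\ge0$ and to $q_l^-$ when $p<0$. Apply the first bound to the other factor. Summation over $p$ gives at most

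$$\frac C{l^2}\sum_{j\ge1}s^j\Big(4+\frac{E|\bar\varepsilon_{1:j}|}\delta\Big)\le\frac Cl .\qquad\square$$

Write $[x]=\max(-1,\min(x,1))$. The next proof decomposes a monotone vector into its level sets, in the spirit of the inverse process of Groeneboom (1985).

**Lemma A.3** *Let $\xi_i(v)$, $0<|v|\le1$, $i=1,\dots,n$, be independent, jointly measurable, centered processes with $E\xi_i(v)^2\le1$. Suppose that either*

*(a) $|\xi_i(v)|\le1/|v|$ for all $i$ and $v$, or*

*(b) the $\xi_i(v)$ do not depend on $v$ and are identically distributed.*

*Then there is a random variable $L\ge0$ with $EL\le C\kappa$ such that, for all $u\in\mathcal M$ and all intervals $\mathcal J$ of indices,*

$$\Big|\sum_{i\in\mathcal J}\int_0^{[u_i-\theta_i]}\xi_i(v)\,dv\Big|\le L+\|u-\theta\|^2 .$$

**Proof.** We treat the indices with $u_i>\theta_i$. The others follow by reversing order and signs, which preserves $\kappa$.

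For $z\in\mathbb R$ the set $I_z=\{i:0<z-\theta_i\le1\}$ is an interval. Below, $z$ ranges over the levels for which it is nonempty. Let $p$ be its last element, so that $\theta_{p+1}\ge z$. The numbers $v_j=z-\theta_{p+1-j}$, $1\le j\le|I_z|$, are increasing. Put

$$M_z(j)=\sum_{q=1}^j\xi_{p+1-q}(v_q),\qquad A_z(j)=\sum_{q=1}^jv_q,\qquad L_z=\max_{0\le j\le|I_z|}\big(|M_z(j)|-A_z(j)\big).$$

The contribution to be bounded equals

$$\int\sum_{i\in\mathcal J\cap I_z,\ u_i\ge z}\xi_i(z-\theta_i)\,dz .$$

As $u$ is increasing, $\{i\in I_z:u_i\ge z\}$ consists of the last $j(z)$ elements of $I_z$, for some $j(z)\ge0$. The integrand is a difference of two values of $M_z$ at arguments not exceeding $j(z)$. Its modulus is thus at most $2L_z+2A_z(j(z))$. Since $2\int A_z(j(z))\,dz=\sum_i[(u_i-\theta_i)_+]^2$, it remains to prove $\int EL_z\,dz\le C\kappa$.

Let $j_z=\min\{j\ge1:z-\theta_{p-j}>j^{-1/2}\}\le|I_z|$ and $a=j_z^{-1/2}$. Then $v_j>a$ for $j>j_z$, so that

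$$L_z\le\max_{j\le j_z}|M_z(j)|+\sum_\pm\max_{j\ge j_z}\big(\pm(M_z(j)-M_z(j_z))-(j-j_z)a\big).$$

The first term has mean at most $2\sqrt{j_z}$. Each of the other two has mean at most $1/a$. In case (b) this follows from (F1). In case (a) the increments $\xi$ involved satisfy $|a\xi|\le1$, whence $Ee^{\pm a\xi}\le e^{a^2}$. The supermartingale inequality then bounds the tail of each maximum at $x$ by $e^{-ax}$. Therefore $EL_z\le4\sqrt{j_z}$.

Consider the $j_z$ indices $p-j_z<i\le p$. Minimality of $j_z$ gives $0<z-\theta_i\le\sqrt{2/j_z}$. Also $\theta_{i+j_z}-\theta_{i-j_z}\ge z-\theta_{p-j_z}>j_z^{-1/2}$, so $\ell_i\le j_z$. Hence

$$\sqrt{j_z}\le\sum_{i=1}^n\ell_i^{-1/2}\,I\big\{0<z-\theta_i\le\sqrt{2/\ell_i}\big\}.$$

The integral of the right-hand side over $z$ is $\sqrt2\,\kappa$. □

**Lemma A.4** *(i) If $\zeta_i=\chi(\varepsilon_i)-E\chi(\varepsilon)$ has finite variance $s^2$, then $E|\sum_i\zeta_id_i|\le Cs\kappa$.*

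*(ii) For every $\beta\in\mathbb R^n$ there is $L\ge0$ with $EL\le C\kappa$ such that, for all $u\in\mathcal M$ and $x=u-\theta$,*

$$\max_k\Big|\sum_{i\le k}\big((\varepsilon_i+\beta_i-x_i)_+-(\varepsilon_i+\beta_i)_++c_Vx_i\big)\Big|\le L+C(\|x\|^2+\|\beta\|^2).$$

**Proof.** (i) Lemmas A.1 and A.3(b) give the bound with $[d_i]$ in place of $d_i$. Let $B_i'$ be the variable $B_i$ of (A.3), computed with $\varepsilon_i$ replaced by zero. It is independent of $\varepsilon_i$, and $|B_i-B_i'|\le2|\varepsilon_i|/\ell_i$. Thus $EB_i'^2\le C/\ell_i$ and $|d_i-[d_i]|\le B_i'^2+2|\varepsilon_i|/\ell_i$. It follows that $E|\zeta_i||d_i-[d_i]|\le Cs/\ell_i$.

(ii) The $i$th summand is $-\int_0^{x_i}(I\{\varepsilon_i+\beta_i>v\}-c_V)\,dv$. Replacing $x_i$ by $[x_i]$ changes it by at most $x_i^2$. Replacing $c_V$ by $P(\varepsilon+\beta_i>v)$ changes it by at most $\|f\|_\infty|x_i|(|x_i|+|\beta_i|)$. Now apply Lemma A.3(a). □

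Given $\varepsilon_1+\varepsilon_2=s$, each of the two errors has density

$$g(z\mid s)=\frac{f(z)f(s-z)}{(f*f)(s)} .$$

By continuity the numerator vanishes whenever the denominator does. Hence $Eg(z\mid\varepsilon_1+\varepsilon_2)=f(z)$ for every $z$.

**Lemma A.5** *$\sup_zE\,g(z\mid\varepsilon_1+\varepsilon_2)^2\le C$.*

**Proof.** We have $f\ge f(x)/2$ within distance $f(x)/(2\Lambda)$ of any point $x$. So $f$ is bounded, and with $w_0=\|f\|_\infty/(2\Lambda)$ we get $f(x)^2\le2\Lambda P(|\varepsilon-x|\le w_0)$. The function $f^*(u)=\sup_{|x-u|\le w_0}f(x)$ thus satisfies $f^*(u)^2\le2\Lambda P(|\varepsilon-u|\le2w_0)$. The finite variance gives $\int(1+u^2)f^*(u)^2du<\infty$, and by the Cauchy–Schwarz inequality $\int f^*<\infty$.

Let $f(z)>0$, and partition $\mathbb R$ into intervals $I_l$ of length $w=f(z)/(2\Lambda)$. For $u\in I_l$ we have $(f*f)(z+u)\ge\frac12f(z)P(\varepsilon\in I_l)$. Hence

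$$E\,g(z\mid\varepsilon_1+\varepsilon_2)^2=f(z)^2\int_{\{f>0\}}\frac{f(u)^2}{(f*f)(z+u)}\,du\le2f(z)\sum_l\sup_{I_l}f\le\frac{2f(z)}w\int f^*=4\Lambda\int f^* .\qquad\square$$

Group the indices into pairs $\{2j-1,2j\}$, $1\le j\le N=\lfloor n/2\rfloor$. Let $\mathcal G$ be generated by $P_2,P_4,\dots,P_{2N}$ and $P_n$. For $i$ in the $j$th pair let $g_i=g(\cdot\mid\varepsilon_{2j-1}+\varepsilon_{2j})$, with distribution function $G_i$. This is the conditional distribution of $\varepsilon_i$ given $\mathcal G$. Let $\mathcal I$ be either the odd or the even indices up to $2N$. The $G_i$, $i\in\mathcal I$, are independent.

**Lemma A.6** *Let $r\ge\kappa$, $y\in\mathbb R$ and*

$$\Xi_y=\sup\Big|\sum_{i\in\mathcal I,\ i\le k}\big((G_i-F)(y+u_i-\theta_i)-(G_i-F)(y)\big)\Big|,$$

*where the supremum is over all $k$ and all $u\in\mathcal M$ with $\|u-\theta\|^2\le r$. Then $P(\Xi_y>Cr)\le n^{-3}$.*

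**Proof.** We first show $E\Xi_y\le Cr$. Put $x=u-\theta$. Replacing each $x_i$ by $[x_i]$ changes the sum by at most $\#\{i:|x_i|>1\}\le r$. Split

$$g_i(y+v)=g_i^\flat(v)+g_i^\sharp(v),\qquad g_i^\flat(v)=\min\big(g_i(y+v),1/|v|\big).$$

By Lemma A.5, Lemma A.3(a) applies to a constant multiple of $g_i^\flat-Eg_i^\flat$, with $\xi_i=0$ for $i\notin\mathcal I$. The supremum of this part has mean at most $Cr$.

For the other part put $H_i(a)=|\int_0^ag_i^\sharp|\le1$. Since $g_i^\sharp(v)\le|v|\,g_i(y+v)^2$, we have $EH_i(a)\le Ca^2$. Its centering therefore contributes at most $Cr$, and it remains to bound $\sum_iH_i([x_i])$.

Let $\eta_i(v)=H_i(2v)/v$. It has the sign of $v$, and

$$|\eta_i(v)|\le1/|v|,\qquad E|\eta_i(v)|\le C|v|,\qquad E\eta_i(v)^2\le C .$$

On each half-line $H_i(a)$ increases with $|a|$. Integrating between $a/2$ and $a$, and using $2\log2>1$, we obtain

$$H_i(a)\le2\int_0^a\eta_i\le2\int_0^a(\eta_i-E\eta_i)+Ca^2 .$$

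A second application of Lemma A.3(a) gives $E\Xi_y\le Cr$.

The summands defining $\Xi_y$ are centered, bounded by one and continuous in $u$. By Lemma A.5 their variances add up to at most $C\|x\|^2\le Cr$. Now use (F4), with both signs included in the class, and $r\ge\log n$. □

The last lemma separates the fit from the fluctuations within pairs. It is related to Efron's (1965) identity for the number of vertices of a random convex hull, and to the conditioning on a hull used by Baldin and Reiß (2016).

Given $\mathcal G$, the variables $P_{2j-1}$, $j\le N$, are independent. Denote their conditional laws by $Q_j$. Let $J$ be the set of $j\le N$ for which $2j-1$ is a vertex of $\Gamma$. Let $\mathcal H$ be generated by $\mathcal G$, $J$ and $(P_{2j-1})_{j\in J}$.

**Lemma A.7** *The fit $\hat\theta$ is $\mathcal H$-measurable. Given $\mathcal H$, the variables $P_{2j-1}$, $j\notin J$, are independent. The conditional law of $P_{2j-1}$ is within total variation distance $p_j$ of $Q_j$, where the $p_j$, $j\notin J$, are $\mathcal H$-measurable and*

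$$E\Big(|J|+\sum_{j\notin J}p_j\Big)\le2EK\le C\kappa .$$

**Proof.** For $B\subset\{1,\dots,N\}$ let $\Gamma^B$ be the greatest convex minorant after deleting the points $(2j-1,P_{2j-1})$, $j\notin B$. The event $\{J=B\}$ occurs exactly when every $2j-1$, $j\in B$, is a vertex of $\Gamma^B$, and

$$P_{2j-1}\ge\Gamma^B(2j-1)\quad\text{for all }j\notin B .$$

In that case $\Gamma=\Gamma^B$. The function $\Gamma^B$ depends only on $\mathcal G$ and $(P_{2j-1})_{j\in B}$. Given these, the displayed event is a product event in the remaining variables. So $\Gamma$ is $\mathcal H$-measurable, and given $\mathcal H$ the remaining variables are independent with laws $Q_j(\,\cdot\mid[\Gamma(2j-1),\infty))$.

Let $\Gamma^{(j)}$ be the minorant after deleting only $(2j-1,P_{2j-1})$, and put $p_j=Q_j((-\infty,\Gamma^{(j)}(2j-1)))$. For $j\notin J$ we have $\Gamma^{(j)}=\Gamma$, which gives the total variation bound. Further, $j\in J$ if and only if $P_{2j-1}<\Gamma^{(j)}(2j-1)$. Conditioning on all other partial sums gives $Ep_j=P(j\in J)$. Since $|J|\le K$, Lemma A.2 completes the proof. □

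### A.3 Proof of main results

**Proof of Theorem 4.3.**

**(i), upper bound.** Condition on the covariates and put

$$\phi_i(y)=I\{\varepsilon_i\le y+d_i\}-I\{\varepsilon_i\le y\},\qquad \mathcal R(k,y)=\sum_{i\le k}\big(\phi_i(y)-f(y)d_i\big).$$

Then $\rho_n=\sup_{k,y}|\mathcal R(k,y)|$. Choose a grid $-\infty=y_0<y_1<\dots<y_n=\infty$ with $F(y_l)=l/n$. We set $f(\pm\infty)=0$, so that $\mathcal R(k,\pm\infty)=0$.

Let $\mathcal E$ be the event on which

$$\|d\|^2\le r,\qquad|J|+\sum_{j\notin J}p_j\le r,\qquad\max_{0<l<n}\Xi_{y_l}\le Cr\ \text{ for both choices of }\mathcal I .$$

It belongs to $\mathcal H$. By Lemmas A.1, A.6 and A.7, $P(\mathcal E^c)\le C\kappa/r+C/n$.

Fix a finite grid point $y$ and a choice of $\mathcal I$, and write $\bar\phi_i=G_i(y+d_i)-G_i(y)$. On $\mathcal E$, the Lipschitz property of $f$ gives

$$\max_k\Big|\sum_{i\in\mathcal I,\,i\le k}\big(\bar\phi_i-f(y)d_i\big)\Big|\le\Xi_y+\frac\Lambda2\|d\|^2\le Cr .\tag{A.6}$$

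The vectors $\hat\theta\vee\theta$ and $\hat\theta\wedge\theta$ are also admissible in $\Xi_y$. Therefore, on $\mathcal E$,

$$\sum_{i\in\mathcal I}|\bar\phi_i|\le2\Xi_y+\|f\|_\infty\sum_i|d_i|\le C(r+\sqrt{nr}).$$

Now condition on $\mathcal H$. By Lemma A.7, the variables $\phi_i(y)$ with $i\in\mathcal I$ in a pair $j\notin J$ are independent. Each takes values in $\{0,\operatorname{sign}d_i\}$, and

$$\big|E[\phi_i(y)\mid\mathcal H]-\bar\phi_i\big|\le p_j,\qquad\operatorname{Var}(\phi_i(y)\mid\mathcal H)\le|\bar\phi_i|+p_j .$$

For the pairs in $J$ we use $|\phi_i(y)-\bar\phi_i|\le1$. Bernstein's inequality and $r\ge\log n$ show that on $\mathcal E$, for each $k$,

$$\Big|\sum_{i\in\mathcal I,\,i\le k}\big(\phi_i(y)-\bar\phi_i\big)\Big|\le C\big(r+(nr)^{1/4}\sqrt{\log n}\big)\tag{A.7}$$

with conditional probability at least $1-n^{-3}$. Take a union bound over the at most $2n^2$ triples $(k,y,\mathcal I)$. An unpaired last index contributes at most $1+\|f\|_\infty\sqrt r$. Thus (A.6) and (A.7) prove the claim on the grid.

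Since $|(f^2)'|\le2\Lambda f$, any two points of $[y_{l-1},y_l]$ satisfy

$$|f(y)-f(y')|^2\le|f(y)^2-f(y')^2|\le2\Lambda/n .$$

Let $N_l$ be the number of errors in $(y_{l-1},y_l]$. Monotonicity of the indicators gives, for $y$ in this interval,

$$|\mathcal R(k,y)|\le\max\big(|\mathcal R(k,y_{l-1})|,|\mathcal R(k,y_l)|\big)+N_l+\sqrt{2\Lambda}\,\|d\| .$$

Each $N_l$ is binomial with mean one, so $P(\max_lN_l>2\log n)\le C/n$. The upper bound follows.

**(i), lower bound.** For $M>0$ let $w$ be the odd function with $w(e)=\min(e,2M-e)_+$ for $e\ge0$. Then $\int|w|=2M^2$. The function $\chi(e)=e-w(e)$ is 2-Lipschitz and satisfies $|\chi(e)|\le|e|I\{|e|>M\}$. Since $\int wf=-E\chi(\varepsilon)$,

$$\int w(y)\mathcal R(n,y)\,dy=\sum_i\int_0^{d_i}\big(w(\varepsilon_i-v)+E\chi(\varepsilon)\big)\,dv=\sum_i\varepsilon_id_i-\frac12\|d\|^2+\Omega_M,$$

where

$$|\Omega_M|\le\Big|\sum_i\big(\chi(\varepsilon_i)-E\chi(\varepsilon)\big)d_i\Big|+\sum_id_i^2\,I\{|\varepsilon_i|+|d_i|>M\}.$$

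We have $\operatorname{Var}\chi(\varepsilon)\to0$ as $M\to\infty$, and $P(|\varepsilon_i|+|d_i|>M)\le C/M^2$. Lemma A.4(i) and the uniform integrability in Lemma A.1 give $E|\Omega_M|\le\eta_M\kappa$, where $\eta_M\to0$ does not depend on $n$ or $\theta$.

As $\hat\theta$ is the projection of $Z$ on a convex set containing $\theta$, we have $\sum_i\varepsilon_id_i\ge\|d\|^2$. Hence

$$2M^2\rho_n\ge\tfrac12\|d\|^2-|\Omega_M| .$$

By Lemma A.1, $P(\|d\|^2\ge c\kappa)\ge c$. Choose $M$ so large that $P(|\Omega_M|>c\kappa/4)\le c/2$. Then $\rho_n\ge c\kappa/(8M^2)$ with probability at least $c/2$.

**(ii).** If $\kappa_n=o_P(\sqrt n)$, the upper bounds in (i) and Lemma A.1 give the other two statements. Conversely, the conditional lower bounds give $P(\rho_n\ge c\eta\sqrt n)\ge cP(\kappa_n\ge\eta\sqrt n)$ for every $\eta>0$, and the same inequality with $\|d\|^2$ in place of $\rho_n$.

**(iii).** For $j\in\mathbb Z$, the indices with $j\le m(X_i)<j+1$ form an interval of some size $n_j$, on which $\theta$ varies by at most 2. At most $2\ell$ of them have $i-\ell$ or $i+\ell$ outside the interval. Over the others, the differences $\theta_{i+\ell}-\theta_{i-\ell}$ add up to at most $4\ell$. Since $\ell_i\le\ell$ is equivalent to $\theta_{i+\ell}-\theta_{i-\ell}>\ell^{-1/2}$, at most $6\ell^{3/2}$ indices of the interval have $\ell_i\le\ell$. Therefore

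$$\kappa\le\sum_j\sum_{\ell\ge1}\frac{\min(n_j,6\ell^{3/2})}{\ell(\ell+1)}\le C\sum_jn_j^{1/3}.$$

By Hölder's inequality the terms with $|j|\le A_n+1$ contribute at most $CA_n^{2/3}n^{1/3}=o(\sqrt n)$. By (A3), $L=\sum_{|j|>A_n+1}|j|n_j$ is $o_P(n)$. Split the remaining terms at $|j|=\sqrt L$. Hölder's inequality below this point and $n_j^{1/3}\le n_j$ above it bound them by

$$L^{1/3}\Big(\sum_{1\le|j|\le\sqrt L}|j|^{-1/2}\Big)^{2/3}+\sqrt L\le C\sqrt L=o_P(\sqrt n).$$

For uniformly bounded $m_n$ the same estimate gives $\kappa_n=O(n^{1/3})$, and (i) gives the stated rate.

**(iv).** A trend can only increase $\kappa$, so take $\lambda_n=0$. In the first example let $\ell=\lceil A^{-2/3}\sqrt n\rceil$. For $\ell<i\le n-\ell$, the event $X_{i+\ell}-X_{i-\ell}>\ell/n$ implies $\ell_i\le\ell$. Its probability does not depend on $i$ and tends to one. Hence $P(\kappa\ge n/(2\ell))\to1$.

In the second example, with probability tending to one, $X_{i+1}\le n^{-1/2}$ for all $i\le\sqrt n/2$. For these $i$ we then have $\theta_{i+1}-\theta_i\ge n(X_{i+1}-X_i)$. By the exponential representation of uniform spacings, the proportion of these spacings that exceed $1/n$ tends to $e^{-1}$ in probability. Each such index has $\ell_i=1$. □

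**Proof of Theorems 4.1 and 4.2.** By Theorem 4.3, the variables $\kappa_n$, $\rho_n$ and $\|d\|^2$ are $o_P(\sqrt n)$. All remainders below are uniform in $t$. Put

$$D_n(t)=n^{-1/2}\sum_{X_i\le t}\hat\varepsilon_i,\qquad W_{T,n}(t)=n^{-1/2}\sum_{X_i\le t}\varphi_T(\varepsilon_i),$$

and note that $D_n(\infty)=0$.

*Step 1: linearization.* For $T\in\{S,V,R\}$ we claim that

$$n^{-1/2}\sum_{X_i\le t}\big(\psi_T(\hat\varepsilon_i)-E\psi_T(\varepsilon)\big)=W_{T,n}(t)+c_TD_n(t)+o_P(1).\tag{A.8}$$

For $T=V$ this is Lemma A.4(ii) with $\beta=0$ and $u=\hat\theta$. In the other cases $\psi_T(e)=\int I\{e>y\}\,\nu_T(dy)$ and $c_T=\int f\,d\nu_T$ for a finite measure $\nu_T$. Here $\nu_S$ is the unit mass at zero, and $\nu_R(dy)=F(0)\nu_S(dy)+I\{y>0\}f(y)\,dy$. Integrating $\mathcal R(k,y)$ against $\nu_T$ gives (A.8).

*Step 2: ranks.* By Theorem 4.3 and (A.1), uniformly in $y$,

$$\mathbb G_n(y):=\sqrt n(\hat F_n-F)(y)=n^{-1/2}\sum_i\big(I\{\varepsilon_i\le y\}-F(y)+f(y)\varepsilon_i\big)+o_P(1).$$

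So $\mathbb G_n$ converges weakly to a process that is continuous on $[-\infty,\infty]$, and the largest jump of $\hat F_n$ is $o_P(n^{-1/2})$. The difference $\bar R_n(\infty)-\frac12(1-\hat F_n(0)^2)$ is half the sum of the squared jumps of $\hat F_n$ on $(0,\infty)$. It is therefore $o_P(n^{-1/2})$ as well.

Let $\nu_{n,t}$ be the signed measure with mass $n^{-1}(I\{X_i\le t\}-\hat F_{X,n}(t))$ at $\hat\varepsilon_i$. We obtain

$$\tilde R_n(t)=\sqrt n\int\psi_R\,d\nu_{n,t}+\int_{(0,\infty)}\mathbb G_n\,d\nu_{n,t}+o_P(1).$$

The total variation of $\nu_{n,t}$ is at most one. Its distribution function tends to zero in probability, uniformly in both arguments, by Theorem 4.3, the Glivenko–Cantelli theorem and $n^{-1}\sum|d_i|=o_P(1)$. Given $\eta>0$, there is a fixed finite partition of $(0,\infty)$ on whose intervals $\mathbb G_n$ oscillates by at most $\eta$, with probability eventually at least $1-\eta$. Approximating $\mathbb G_n$ by a step function shows that the second integral is $o_P(1)$.

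*Step 3: the six expansions.* Steps 1 and 2 give

$$\tilde T_n=W_{T,n}-\hat F_{X,n}W_{T,n}(\infty)+c_TD_n+o_P(1),\qquad T\in\{S,V,R\}.$$

Under (A4), (A.8) and (4.1) give

$$S_n=W_{S,n}+c_SD_n+o_P(1),\qquad R_n=\tilde R_n+\tfrac12\hat F_{X,n}W_{S,n}(\infty)+o_P(1).$$

By Lemma A.4(i), $n\hat\sigma^2-\sum_i\varepsilon_i^2=\|d\|^2-2\sum_i\varepsilon_id_i=o_P(\sqrt n)$. Under (A5) the delta method then gives

$$V_n=W_{V,n}-\frac{\hat F_{X,n}}{\sigma\sqrt{8\pi n}}\sum_i(\varepsilon_i^2-\sigma^2)+c_VD_n+o_P(1).$$

The $W_{T,n}$ are partial sum processes of i.i.d. variables, evaluated at $\hat F_{X,n}(t)$. Donsker's theorem and the Glivenko–Cantelli theorem give the stated limits for all terms other than $D_n$.

The bridges $B_T$ are independent of the endpoints of all components of the Brownian motion. This yields the table except for (iii). There $\varphi_V(e)=|e|/2-\sigma/\sqrt{2\pi}$. The variance of $\varepsilon^2/(\sigma\sqrt{8\pi})$ and its covariance with $|\varepsilon|/2$ both equal $\sigma^2/(4\pi)$, which gives the remaining entry.

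*Step 4: the process $D_n$ with a trend.* Up to orientation, $D_n$ is the process behind the test of Durot (2003). For $w\in C[0,1]$ and $a\le s\le b$ put

$$w[a,s,b]=\frac{(b-s)(w(s)-w(a))-(s-a)(w(b)-w(s))}{b-a},$$

with value zero if $a=b$. This is the height of $w$ above its chord. It is continuous in $(a,s,b)$ and bounded by $2\|w\|_\infty$. Let

$$\mathbb E_n(s)=\sqrt n\int_0^s\varepsilon_{\lceil nv\rceil}\,dv,\qquad\Theta_n(s)=\sqrt n\int_0^s\theta_{\lceil nv\rceil}\,dv .$$

By (A.1), $D_n=\bar D_n\circ\hat F_{X,n}$, where

$$\bar D_n(s)=\max_{a\le s\le b}(\mathbb E_n+\Theta_n)[a,s,b]\ge0 .\tag{A.9}$$

If $s$ is a multiple of $1/n$, the maximum is attained at such multiples. For these, monotonicity of $m$ gives

$$\Theta_n[a,s,b]\le-\tfrac12\sqrt n\lambda_n(s-a)(b-s).$$

Let $0<\eta<1$, and let $\omega(w,\cdot)$ be the modulus of continuity of $w$. Suppose that $(s-a)(b-s)\le\eta^3$. Then either both factors are at most $\eta$, or the smaller one is at most $\eta^2$ and at most $\eta(b-a)$. In both cases $|w[a,s,b]|\le\omega(w,\eta)+2\eta\|w\|_\infty$. Hence

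$$\sup_tD_n(t)\le\omega(\mathbb E_n,\eta)+2\eta\|\mathbb E_n\|_\infty+\big(2\|\mathbb E_n\|_\infty-\tfrac12\sqrt n\lambda_n\eta^3\big)_+ .$$

The sequence $\mathbb E_n$ is tight in $C[0,1]$. If $\sqrt n\lambda_n\to\infty$, letting $n\to\infty$ and then $\eta\to0$ gives $\sup_tD_n(t)=o_P(1)$. This proves Theorem 4.1.

*Step 5: the process $D_n$ without a trend.* Limits of this form are known for concave majorants of distribution function estimators; see Carolan (2002) and Beare and Fang (2017). We give a direct argument for our random design.

Let $U_i=F_X(X_i)$, so that $\theta_i=\mu(U_i)$. By the extended continuous mapping theorem it suffices to prove $\bar D_n\to D_m$ uniformly along deterministic sequences for which $\mathbb E_n\to W_1$ uniformly and $\max_i|U_i-i/n|\to0$. We show that $\bar D_n(s_n)\to D_m(s)$ whenever $s_n\to s$. This implies uniform convergence and continuity of $D_m$.

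If $s$ lies in a flat interval that contains $[a,b]$, with $a<s<b$, then $\Theta_n[a,s_n,b]=0$ for large $n$. Taking the supremum over such $a,b$ gives $\liminf\bar D_n(s_n)\ge D_m(s)$. For other $s$ this inequality is trivial.

For the reverse inequality take maximizers $(a_n,b_n)$ in (A.9), and pass to a subsequence on which they converge to $(a,b)$. We have $-2\|\mathbb E_n\|_\infty\le\Theta_n[a_n,s_n,b_n]\le0$. If $a<s<b$, it follows that

$$\int_{a_n}^{s_n}\int_{s_n}^{b_n}\big(\theta_{\lceil nv'\rceil}-\theta_{\lceil nv\rceil}\big)\,dv'\,dv=-\frac{b_n-a_n}{\sqrt n}\,\Theta_n[a_n,s_n,b_n]\to0 .$$

The integrand is nonnegative and converges a.e. to $\mu(v')-\mu(v)$. By Fatou's lemma $\mu$ is constant on $(a,b)$, so $W_1[a,s,b]\le D_m(s)$. If $s\in\{a,b\}$, then $W_1[a,s,b]=0$. In both cases $\limsup\bar D_n(s_n)\le W_1[a,s,b]\le D_m(s)$.

The resulting weak convergence of $D_n$ is joint with that of the partial sums in Step 3. Finally, flat intervals correspond to atoms of $m(X)$. On a flat interval $D_m$ is almost surely not identically zero, because a Brownian path is not convex. □

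### A.4 Level and power

**Proof of Theorem 5.1.** (i) Since $n^{-1}\|d\|^2\to0$ and $\hat F_n(0)\to F(0)$ in probability, $\hat\tau_n\to\tau_V$ in probability. We have $0<c_V<1$, so $\varphi_V$ is strictly monotone on each half-line and $\tau_V>0$. The claim follows from Theorem 4.1(iv) and the continuity of $F_X$.

(ii) The trend belongs to $\mathcal M$, so $\hat\tau_n^2\le n^{-1}\|\hat\varepsilon\|^2\le n^{-1}\sum_iY_i^2$. Integrability of the response gives $\sum_iY_i^2\le\max_i|Y_i|\sum_i|Y_i|=o_P(n^2)$. Thus $\hat\tau_n=o_P(\sqrt n)$, and Lemma 3.1 applies.

(iii) Here let $\theta_i=m_0(X_i)+\lambda_ni/n$ and $\beta_i=\gamma_n\Delta(X_i)$, so that $Z=\theta+\beta+\varepsilon$. For this $\theta$ we have $\kappa=o_P(\sqrt n)$, and $\|\beta\|^2=O_P(n\gamma_n^2)$. Projections are contractions, so Lemma A.1 gives $\|\hat\theta-\theta\|^2=O_P(\kappa+n\gamma_n^2)$. By Lemma A.4(ii), uniformly in $k$,

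$$\sum_{i\le k}(\hat\varepsilon_i)_+=\sum_{i\le k}\big((\varepsilon_i+\beta_i)_+-c_V(\varepsilon_i+\beta_i)\big)+c_V\sum_{i\le k}\hat\varepsilon_i+O_P(\kappa+n\gamma_n^2).$$

Given the covariates, the terms of the first sum on the right are independent, with means $E\varepsilon_++O(\beta_i^2)$ and variances at most $\sigma^2$. Kolmogorov's inequality yields

$$\sup_t|\tilde V_n(t)-c_VD_n(t)|=O_P(1+\sqrt n\gamma_n^2)=o_P(\sqrt n\gamma_n).$$

By assumption, the primitive of $\Delta\circ F_X^{-1}$ fails to be convex on a flat interval of $m_0$. That interval therefore contains $s_1<s_2<s_3$ such that the mean of $\Delta\circ F_X^{-1}$ over $(s_1,s_2]$ exceeds its mean over $(s_2,s_3]$ by some $\eta>0$. The corresponding averages of $Z$ differ by at least $\gamma_n(\eta+o_P(1))-\lambda_n-O_P(n^{-1/2})$.

The chord representation (A.9) does not need an increasing signal. It gives $\sup_tD_n(t)\ge\eta'\sqrt n\gamma_n$ with probability tending to one, for some $\eta'>0$. Since $\hat\tau_n^2\le n^{-1}\|\varepsilon+\beta\|^2=O_P(1)$, the claim follows. □

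**Proof of Proposition 5.2.** Let $\phi_n$ be the tests, and let $\pi_n(g)$ be the rejection probability under $m_0+g/\sqrt n$. Then

$$\pi_n(g)=E_{m_0}\Big[\phi_n\exp\sum_i\Big(\frac{g(X_i)\varepsilon_i}{\sigma^2\sqrt n}-\frac{g(X_i)^2}{2\sigma^2n}\Big)\Big].$$

For bounded increasing $g_1,g_2$ this formula defines an entire function $z\mapsto\pi_n(g_1+zg_2)$, of modulus at most $\exp((\operatorname{Im}z)^2\|g_2\|_\infty^2/(2\sigma^2))$. These functions tend to $\alpha$ for real $z\ge0$. By Vitali's theorem they do so for all $z$, in particular for $z=-1$. Hence $\pi_n(g)\to\alpha$ for every step function $g$.

Step functions are dense in $L^2(F_X)$, and Pinsker's inequality gives $|\pi_n(g)-\pi_n(\Delta)|\le\|g-\Delta\|_{L^2(F_X)}/(2\sigma)$. This completes the proof. □

## B References

N. Akakpo, F. Balabdaoui and C. Durot (2014). *Testing monotonicity via local least concave majorants.* Bernoulli 20, 514–544.

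M. Akritas and I. Van Keilegom (2001). *Nonparametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

N. Baldin and M. Reiß (2016). *Unbiased estimation of the volume of a convex body.* Stochastic Process. Appl. 126, 3716–3732.

B. K. Beare and Z. Fang (2017). *Weak convergence of the least concave majorant of estimators for a concave distribution function.* Electron. J. Statist. 11, 3841–3870.

M. Birke and N. Neumeyer (2013). *Testing monotonicity of regression functions – an empirical process approach.* Scand. J. Statist. 40, 438–454. Preprint of April 6, 2010.

M. Birke, N. Neumeyer and S. Volgushev (2017). *The independence process in conditional quantile location-scale models and an application to testing for monotonicity.* Statist. Sinica 27. arXiv:1609.07696.

C. A. Carolan (2002). *The least concave majorant of the empirical distribution function.* Canad. J. Statist. 30, 317–328.

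D. Chetverikov (2019). *Testing regression monotonicity in econometric models.* Econometric Theory 35, 729–776.

H. Dette, M. Kroll and S. Volgushev (2026). *Limiting properties of monotone rearrangements of estimators when the truth is flat.* arXiv:2608.25811.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

H. Drees, N. Neumeyer and L. Selk (2019). *Estimation and hypotheses testing in boundary regression models.* Bernoulli 25, 424–463.

R. M. Dudley (1999). *Uniform central limit theorems.* Cambridge University Press, Cambridge.

L. Dümbgen and V. G. Spokoiny (2001). *Multiscale testing of qualitative hypotheses.* Ann. Statist. 29, 124–152.

C. Durot (2003). *A Kolmogorov-type test for monotonicity of regression.* Statist. Probab. Lett. 63, 425–433.

B. Efron (1965). *The convex hull of a random set of points.* Biometrika 52, 331–343.

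W. Feller (1971). *An introduction to probability theory and its applications, Vol. II.* 2nd ed., Wiley, New York.

S. Ghosal, A. Sen and A. W. van der Vaart (2000). *Testing monotonicity of regression.* Ann. Statist. 28, 1054–1082.

P. Groeneboom (1985). *Estimating a monotone density.* Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, 539–555.

P. Hall and N. E. Heckman (2000). *Testing for monotonicity of a regression mean by calibrating for linear functions.* Ann. Statist. 28, 20–39.

J. F. C. Kingman (1962). *Some inequalities for the queue GI/G/1.* Biometrika 49, 315–324.

T. Klein and E. Rio (2005). *Concentration around the mean for maxima of empirical processes.* Ann. Probab. 33, 1060–1077.

E. L. Lehmann (1952). *Testing multiparameter hypotheses.* Ann. Math. Statist. 23, 541–552.

M. Meyer and M. Woodroofe (2000). *On the degrees of freedom in shape-restricted regression.* Ann. Statist. 28, 1083–1104.

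U. U. Müller, A. Schick and W. Wefelmeyer (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

N. Neumeyer and I. Van Keilegom (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078.

V. V. Petrov (1975). *Sums of independent random variables.* Springer, Berlin.

T. Robertson, F. T. Wright and R. L. Dykstra (1988). *Order restricted statistical inference.* Wiley, Chichester.

C.-H. Zhang (2002). *Risk bounds in isotonic regression.* Ann. Statist. 30, 528–555.
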